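# Sharp stability thresholds for regularization networks with indefinite kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how unstable a regularization network can be when its kernel is indefinite. The kernel is continuous, and the two positive kernels induced by its singular value decomposition are assumed to be bounded. Wu conjectured that the inverse operator representing the network does not obey the usual bound $1/\lambda$. We prove this and find the best deterministic bound. For $m$ random sample points and confidence $1-\delta\ge 7/8$, the worst case norm has exact order $\lambda^{-1}+\lambda^{-3/2}\min\{1,\log(m/\delta)/m\}$. This is a special case of a two-sided estimate for functions of the empirical operator. The instability affects the network itself. For exact data, a source condition of order $r>0$, and $\lambda\to0$, the worst case expected $L^2$ error tends to zero if and only if $\lambda m^{2+2\min\{r,1\}}/\log^2m\to\infty$. All lower bounds are realized by symmetric kernels.

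**Keywords:** Regularization network; Indefinite kernel; Coefficient regularization; Lower bound; Functional calculus; Stability

## 1. Introduction

Coefficient regularization gives a convex learning algorithm for any kernel, positive semi-definite or not. Without definiteness, however, the operator that represents the solution need not be self-adjoint. This paper measures exactly what is lost as a result.

Let $X$ be a compact metric space, $\rho_X$ a Borel probability measure with full support, and $K:X\times X\to\mathbb R$ a continuous function. The points $x_1,\dots,x_m$ are drawn independently from $\rho_X$. Given labels $y_i$, write $f_\alpha=\sum_i\alpha_iK(\cdot,x_i)$. The regularization network is

$$f_{\mathbf z}=f_{\alpha_{\mathbf z}},\qquad \alpha_{\mathbf z}=\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i}(y_i-f_\alpha(x_i))^2+\lambda m\sum_{i}\alpha_i^2\Big\}.\tag{1.1}$$

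Let $L_K=\sum_\ell\sigma_\ell\,\phi_\ell\otimes\psi_\ell$, with $\sigma_\ell>0$, be the singular value decomposition of the integral operator of $K$ on $L^2_{\rho_X}$. Wu [11] analyzed (1.1) under the assumption that

$$K_0(x,t)=\sum_\ell\sigma_\ell\phi_\ell(x)\phi_\ell(t)\quad\text{and}\quad K_1(x,t)=\sum_\ell\sigma_\ell\psi_\ell(x)\psi_\ell(t)$$

are bounded on the diagonal by some $\kappa^2$. Replacing $(K,\lambda)$ by $(K/\kappa^2,\lambda/\kappa^4)$ does not change $f_{\mathbf z}$. We therefore call $(X,\rho_X,K)$ *admissible* if $K_0(x,x)\le1$ and $K_1(x,x)\le1$ for all $x$.

Let $\mathcal H_0$ be the reproducing kernel Hilbert space of $K_0$. Put $Sf=(f(x_i))_i$, $T\alpha=\frac1m\sum_i\alpha_iK(\cdot,x_i)$ and $T_*\alpha=\frac1m\sum_i\alpha_iK(x_i,\cdot)$. On $\mathcal H_0$ define

$$W=TST_*S,\qquad R_\lambda=\lambda(\lambda I+W)^{-1}.$$

Then $f_{\mathbf z}=(\lambda I+W)^{-1}TST_*\mathbf y$; see [9,11]. In particular, for exact data $y_i=f_\rho(x_i)$ with $f_\rho\in\mathcal H_0$,

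$$f_\rho-f_{\mathbf z}=R_\lambda f_\rho.\tag{1.2}$$

For a positive semi-definite kernel $\|R_\lambda\|\le1$. For an admissible kernel, [11, Theorem 4.2] gives $\|R_\lambda\|\le1+\lambda^{-1/2}$, and the remark following it conjectures that the bound $1$ fails.

The learning rates of [11] were later improved to minimax optimal ones by Guo and Shi [5]; see also [7] and the extension to distribution regression by Mao, Shi and Guo [6]. The error bound for indefinite kernels in [6, Theorem 1] requires $\lambda\ge C\log^2(12m/\delta)/m^2$, a restriction that those authors relax for definite kernels. We claim no novelty for the good behavior of (1.1) in that range. Our question is whether such a restriction is intrinsic, and what happens without it. We know of no earlier lower bound on this question. For general products of two positive operators, a $C^2$ functional calculus is given in [4], without reference to sampling.

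Section 2 contains the comparison inequalities on which our upper bounds rest. In Section 3 we prove Wu's conjecture by showing that the best bound valid for all samples is $\|R_\lambda\|\le(1+1/(4\lambda))^{1/2}$. In Section 4 we show that the best bound valid with confidence $1-\delta\ge7/8$ has order

$$1+\frac1{\sqrt\lambda}\min\Big\{1,\frac{\log(m/\delta)}m\Big\}.$$

Thus the restriction in [6], logarithm included, marks a real loss of stability. The proof gives the corresponding result for other spectral methods as well.

Section 5 treats exact data with $f_\rho=L_{K_0}^rh$ and $\|h\|_{L^2_{\rho_X}}\le1$. For fixed $\varepsilon>0$, large $m$ and $\lambda\le m^{-2-\varepsilon}$, the worst case expected $L^2$ error has exact order

$$\frac{\log m}{m^{1+\min\{r,1\}}\sqrt\lambda}.$$

So too little regularization can make an indefinite network diverge in the absence of noise, however large $r$ is. For definite kernels and $r\ge\frac12$ this cannot happen. Section 6 discusses the scope of these results.

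Throughout, $\|\cdot\|_\rho$, $\|\cdot\|_0$ and $|\cdot|$ are the norms of $L^2_{\rho_X}$, $\mathcal H_0$ and $\mathbb R^m$, and $L=L_{K_0}$. Unspecified positive constants, including those implied by $\asymp$, are absolute unless stated otherwise. Triples are admissible unless stated otherwise.

## 2. Structure of the empirical operator

The space $\mathcal H_0$ consists of the functions $f=\sum_\ell f_\ell\phi_\ell$ with $\|f\|_0^2=\sum_\ell f_\ell^2/\sigma_\ell<\infty$. Put $k_t=K(\cdot,t)$. By [11, Theorem 2.3], $k_t\in\mathcal H_0$ and $\langle f,k_t\rangle_0=\sum_\ell f_\ell\psi_\ell(t)$. Hence

$$|f(x)|\le\|f\|_0,\qquad\|k_t\|_0\le1,\qquad\int_X\langle f,k_t\rangle_0^2\,d\rho_X(t)=\|f\|_\rho^2=\langle f,Lf\rangle_0.\tag{2.1}$$

Define $\Phi,\Psi:\mathcal H_0\to\mathbb R^m$ by $\Phi f=m^{-1/2}(f(x_i))_i$ and $\Psi f=m^{-1/2}(\langle f,k_{x_i}\rangle_0)_i$, and set

$$A=\Phi^*\Phi,\qquad B=\Psi^*\Psi,\qquad M=\Phi\Psi^*=\tfrac1m[K(x_i,x_j)]_{i,j}.$$

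By (2.1), $0\le A,B\le I$ and $\mathbb EA=\mathbb EB=L$. Since $T=m^{-1/2}\Psi^*$, $ST_*=M^\top$ and $S=m^{1/2}\Phi$, we have

$$W=\Psi^*M^\top\Phi=BA.$$

This factorization expresses the isometry between the spaces of $K_0$ and $K_1$ used in [5,11].

Let $M=\sum_js_ja_jb_j^\top$ be a singular value decomposition, with $0<s_j\le1$, and put $P_jf=s_j^{-1}\langle\Phi f,a_j\rangle\Psi^*b_j$. Then $P_iP_j=\delta_{ij}P_j$ and $W=\sum_js_j^2P_j$. So $W$ is diagonalizable, and for any $g:[0,1]\to\mathbb R$,

$$g(W)=g(0)I+\sum_j\big(g(s_j^2)-g(0)\big)P_j.\tag{2.2}$$

The projections $P_j$ are in general oblique. To control them, let $\eta$ be the smallest nonnegative number, depending on the sample, such that

$$\pm(A-L)\le\tfrac12(L+\eta I)\quad\text{and}\quad\pm(B-L)\le\tfrac12(L+\eta I).$$

Then $\eta\le2$, and

$$L\le2A+\eta I,\qquad A\le3B+2\eta I,\qquad B\le3A+2\eta I.\tag{2.3}$$

The following estimate is of a standard type.

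**Lemma 2.1.** *For $u>0$ we have $\mathbb P(\eta>u)\le18m\,e^{-mu/10}$. In particular, $\mathbb E\eta^2\le C(\log m/m)^2$ for $m\ge2$.*

**Proof.** We use [10, Theorem 7.7.1]. It states that if $Z_i$ are independent centered symmetric matrices with $\|Z_i\|\le b$ and $\sum_i\mathbb EZ_i^2\le V$, then

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big)\quad\text{for }t\ge\|V\|^{1/2}+\frac b3.$$

We may assume $mu\ge10$. Let $\xi_i$ be the projection of $(L+uI)^{-1/2}k_{x_i}$ onto the span of $\phi_1,\dots,\phi_d$. Then $\|\xi_i\|_0^2\le1/u$, and $D=\mathbb E\,\xi_i\otimes\xi_i$ satisfies $D\le I$ and $\operatorname{tr}D\le1/u$.

Take $Z_i=\pm(\xi_i\otimes\xi_i-D)/m$, $b=1/(mu)$, $t=\frac12$ and $V=bD'$, where $D'$ is $D$ with its top eigenvalue raised to $1$. For each sign the probability is at most $4(1+m/10)e^{-mu/10}$. Letting $d$ increase gives the two inequalities for $B$. Replacing $k_{x_i}$ by $K_0(\cdot,x_i)$ gives those for $A$. Adding the four probabilities proves the tail bound, and integrating it proves the moment bound. $\square$

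Operator monotonicity of the square root was used for definite kernels in [8]. It does not apply to $W$, but it does apply to the Gram matrices $\Phi\Phi^*$ and $\Psi\Psi^*$.

**Lemma 2.2.** *For all real numbers $c_j$,*

$$\Big\|\sum_jc_jP_j\Big\|\le\max_j|c_j|\Big(\sqrt3+\frac{2\eta}{s_j}\Big).$$

**Proof.** Let $G=\Phi\Phi^*$. By (2.3), $G^2=\Phi A\Phi^*\le3MM^\top+2\eta G$. Equivalently, $(G-\eta I)^2\le3MM^\top+\eta^2I$. Taking square roots gives

$$G\le\eta I+(3MM^\top+\eta^2I)^{1/2}\le\sqrt3\,(MM^\top)^{1/2}+2\eta I.$$

With $w_j=\sqrt3s_j+2\eta$, it follows that $\|\sum_jt_j\Phi^*a_j\|_0^2\le\sum_jw_jt_j^2$ for all real $t_j$. By duality,

$$\sum_jw_j^{-1}\langle\Phi f,a_j\rangle^2\le\|f\|_0^2.$$

In the same way $\sum_jw_j^{-1}\langle\Psi h,b_j\rangle^2\le\|h\|_0^2$. Now apply the Cauchy–Schwarz inequality to

$$\Big\langle\sum_jc_jP_jf,h\Big\rangle_0=\sum_j\frac{c_j}{s_j}\langle\Phi f,a_j\rangle\langle\Psi h,b_j\rangle.\qquad\square$$

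## 3. Norm of the inverse operator

We first settle the conjecture in its original, deterministic form.

**Theorem 3.1.** *For every admissible triple, every sample and every $\lambda>0$,*

$$\|(\lambda I+TST_*S)^{-1}\|\le\frac1\lambda\sqrt{1+\frac1{4\lambda}}.$$

*For $K(x,t)=\cos(x+t)$ on the circle with the uniform measure, and for every $m$ and $\lambda$, there is a sample for which equality holds.*

**Proof.** Let $\|f\|_0=1$ and $w=\|Af\|_0$. We have $\langle f,Af\rangle_0\ge w^2$ and $\|B-\frac12I\|\le\frac12$. Therefore

$$\|\lambda f+BAf\|_0\ge\|\lambda f+\tfrac12Af\|_0-\frac w2\ge\sqrt{\lambda^2+(\lambda+\tfrac14)w^2}-\frac w2\ge\frac{\lambda^{3/2}}{\sqrt{\lambda+1/4}}.$$

The last step is the Cauchy–Schwarz inequality for the vector $(\lambda,\sqrt{\lambda+1/4}\,w)$ and the unit vector $(\sqrt\lambda,\frac12)/\sqrt{\lambda+1/4}$. This proves the bound.

For $K(x,t)=\cos(x+t)$ we have $K_0(x,t)=K_1(x,t)=\cos(x-t)$, and $\{\cos,\sin\}$ is an orthonormal basis of $\mathcal H_0$. Let all sample points equal $x$. Then $A=aa^\top$ and $B=bb^\top$, where $a=(\cos x,\sin x)$ and $b=(\cos x,-\sin x)$. Put $c=\langle a,b\rangle=\cos2x$.

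The matrix $\lambda I+c\,ba^\top$ has determinant $\lambda(\lambda+c^2)$ and squared Frobenius norm $2\lambda^2+(2\lambda+1)c^2$. Its squared singular values are thus the roots of

$$z^2-\big(2\lambda^2+(2\lambda+1)c^2\big)z+\lambda^2(\lambda+c^2)^2.$$

At $z=\lambda^3/(\lambda+\frac14)$ this polynomial equals $\lambda^2\big(c^2-\frac\lambda{4\lambda+1}\big)^2$. Choosing $x$ with $\cos^22x=\lambda/(4\lambda+1)$ gives equality. $\square$

Hence the exponent $-3/2$ in [11, Theorem 4.2] cannot be improved. The extremal sample is atypical, so we turn to random samples.

## 4. Stability for random samples

### 4.1. Functions of the empirical operator

For $g:[0,1]\to\mathbb R$ put

$$[g]=\sup_{0<s\le1}\frac{|g(s^2)-g(0)|}s.$$

Let $Q(g;m,\delta)$ be the infimum of the numbers $t$ such that $\mathbb P(\|g(W)\|>t)\le\delta$ for every admissible triple. For definite kernels $W=A^2$, so $\|g(W)\|\le\|g\|_\infty:=\sup|g|$. The next theorem gives the exact cost of indefiniteness. It does not require $g$ to be continuous away from zero.

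**Theorem 4.1.** *For all $m\ge1$, $0<\delta\le\frac18$ and $g$ with $[g]<\infty$,*

$$Q(g;m,\delta)\asymp\|g\|_\infty+[g]\min\Big\{1,\frac{\log(m/\delta)}m\Big\}.$$

*The lower bound is realized by symmetric kernels on finite sets.*

The lower bound comes from local configurations that are rare at any one place but likely to occur somewhere.

**Lemma 4.2.** *Let $1\le n\le m$, and let $D_1,\dots,D_N$ be disjoint sets of measure $n/m$. For each $a$, prescribe a permutation invariant property of $n$ points of $D_a$ that has probability $\pi>0$ under independent sampling from $\rho_X(\cdot\,|D_a)$. Let $E_a$ be the event that exactly $n$ sample points lie in $D_a$ and that they have this property. Then $\mathbb P(E_a)\ge\pi e^{-n}$. If $2n\le m$, then*

$$\mathbb P\Big(\bigcup_aE_a\Big)\ge\Big((1-n/m)^{-2n}+\frac{e^n}{N\pi}\Big)^{-1}.$$

**Proof.** With $q=n/m$ we have $\mathbb P(E_a)=\pi\binom mnq^n(1-q)^{m-n}$. Here $\binom mnq^n\ge1$ and $(1-q)^{m-n}\ge e^{-n}$. For $a\ne a'$, the inequality $1-2q\le(1-q)^2$ gives

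$$\mathbb P(E_a\cap E_{a'})=\pi^2\binom mn\binom{m-n}nq^{2n}(1-2q)^{m-2n}\le(1-q)^{-2n}\,\mathbb P(E_a)^2.$$

Apply $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$ to $Z=\sum_a\mathbf 1_{E_a}$. $\square$

**Proof of Theorem 4.1.** By (2.2) and Lemma 2.2, every sample satisfies

$$\|g(W)\|\le5\|g\|_\infty+2\eta[g].\tag{4.1}$$

By Lemma 2.1, $\eta\le\min\{2,\frac{10}m\log\frac{18m}\delta\}$ with probability at least $1-\delta$. This proves the upper bound.

Write $Q=Q(g;m,\delta)$. The constant kernel $K\equiv s\in(0,1]$ gives $W=s^2I$. The identity kernel on $m+1$ points gives a singular $W$. Hence $Q\ge\|g\|_\infty$.

Next fix $c\in(0,1]$ and positive integers $n,N$ with $nN\le m$. Take $N$ blocks, each consisting of two points of mass $n/(2m)$. On each block let $K$ be the reflection matrix

$$\begin{pmatrix}c&\sqrt{1-c^2}\\ \sqrt{1-c^2}&-c\end{pmatrix}.\tag{4.2}$$

Place any remaining mass at one further point, and let all other values of $K$ be zero. On the blocks, $K_0$ and $K_1$ are the identity kernel. So the triple is admissible.

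Let $E$ be the event that some block contains exactly $n$ sample points, all at the same location. The functions supported on that block form a subspace that reduces $A$ and $B$. On it, $A=\frac nmaa^\top$ and $B=\frac nmbb^\top$ for unit vectors with $|\langle a,b\rangle|=c$. Thus $W=s^2P$ there, where $s=nc/m$ and $P$ is a projection of norm $1/c$. On $E$ we obtain

$$\|g(W)-g(0)I\|\ge\frac{|g(s^2)-g(0)|}c=\frac nm\cdot\frac{|g(s^2)-g(0)|}s.\tag{4.3}$$

Suppose that $\mathbb P(E)>\delta$. As $c$ varies, (4.3) shows that $\frac nm|g(s^2)-g(0)|/s\le Q+|g(0)|\le2Q$ for all $s\le n/m$. For $s>n/m$ the same quantity is at most $2\|g\|_\infty\le2Q$. Therefore $2Q\ge\frac nm[g]$.

It remains to choose $n$ and $N$. We apply Lemma 4.2 with $\pi=2^{1-n}$ in two ways.

(i) If $N=1$ and $n=\min\{m,\lfloor\frac12\log\frac1\delta\rfloor\}$, then $n\ge1$ and $\mathbb P(E)\ge2(2e)^{-n}>e^{-2n}\ge\delta$.

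(ii) If $N=\lceil\sqrt m\rceil$ and $n=\lfloor\frac14\log m\rfloor$, then $(2e)^n/N\to0$ and $n^2/m\to0$. Hence $\mathbb P(E)\to1$, and this choice is available once $m$ exceeds an absolute constant.

The larger available value of $n$ is at least a constant multiple of $\min\{m,\log(m/\delta)\}$. $\square$

### 4.2. The stability threshold

For $g(t)=\lambda/(\lambda+t)$ we have $[g]\le1/(2\sqrt\lambda)$, with equality when $\lambda\le1$. This gives the following result.

**Corollary 4.3.** *For $m\ge1$, $\lambda>0$ and $0<\delta\le\frac18$, the smallest bound on $\|(\lambda I+TST_*S)^{-1}\|$ that holds with confidence $1-\delta$ for every admissible triple has exact order*

$$\frac1\lambda+\frac1{\lambda^{3/2}}\min\Big\{1,\frac{\log(m/\delta)}m\Big\}.$$

The same threshold governs kernels that do not change with the sample size.

**Theorem 4.4.** *Let $\lambda_m>0$. The sequence $\|R_{\lambda_m}\|$ is bounded in probability for every fixed admissible triple if and only if*

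$$\liminf_{m\to\infty}\frac{m^2\lambda_m}{\log^2m}>0.$$

*If this condition fails, there is an admissible triple with a symmetric kernel for which $\|R_{\lambda_m}\|\to\infty$ in probability along a subsequence.*

**Proof.** Sufficiency follows from Corollary 4.3 with $\delta=1/m$ for $m\ge8$.

Suppose the condition fails. For sample size $m_k$, let $N_k,n_k$ be as in choice (ii) above. We can select $m_k\to\infty$ so that $\sum_kN_kn_k/m_k<1$ and

$$c_k=\big(m_k\sqrt{\lambda_{m_k}}/n_k\big)^{1/2}$$

is at most $1$ and tends to zero. For each $k$ take $N_k$ blocks with point masses $n_k/(2m_k)$. On each of them let $K$ be $c_k$ times the matrix (4.2) with $c=c_k$.

Let $X$ be the one-point compactification of the union of all blocks. Put the remaining mass at infinity and set all other values of $K$ to zero. Since $c_k\to0$, the kernel is continuous, and the triple is admissible.

At sample size $m_k$, with probability tending to one, the event $E$ occurs for the $k$th family of blocks. On the corresponding block $W=(n_kc_k^2/m_k)^2P=\lambda_{m_k}P$, with $\|P\|=1/c_k$. Hence $\|R_{\lambda_{m_k}}-I\|\ge1/(2c_k)\to\infty$. $\square$

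**Remark.** Run $n$ steps of gradient descent on $\beta\mapsto\frac12|M\beta-\Phi f_\rho|^2$, with unit step size and starting from zero. The network $\Psi^*\beta$ then has error $(I-W)^nf_\rho$. For $g(t)=(1-t)^n$ we have $[g]\asymp\sqrt n$. At fixed confidence, Theorem 4.1 shows that this error operator is uniformly bounded over admissible triples exactly when $n=O(m^2/\log^2m)$.

### 4.3. An example on an interval

The instability does not require atoms or a specially designed measure.

**Theorem 4.5.** *Let $X=[-1,1]$ carry the uniform measure, and let $K(x,t)=e^{-|x+t|}$. This triple is admissible. There is $c>0$ such that, whenever $m^4\lambda_m\to0$ and $m^6\lambda_m\to\infty$,*

$$\mathbb P\Big(\|R_{\lambda_m}\|\ge\frac c{m^2\sqrt{\lambda_m}}\Big)\to1.$$

**Proof.** The reflection $x\mapsto-x$ commutes with the positive integral operator of $e^{-|x-t|}$. Hence $K_0(x,t)=K_1(x,t)=e^{-|x-t|}$, and

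$$2\|f\|_0^2=\int_{-1}^1(f^2+f'^2)\,dx+f(-1)^2+f(1)^2.$$

Put $\theta=Dm^2\sqrt{\lambda_m}$, where $D$ is a large constant. Then $\theta\to0$ and $m\theta\to\infty$. Choose $\lfloor m/6\rfloor$ disjoint open intervals $I_a\subset(0,1)$ of length $6/m$.

Consider six points $u_1,u_2,u_3,-t_1,-t_2,-t_3$ of $D_a=I_a\cup(-I_a)$, with $u_j,t_j\in I_a$. After rescaling $I_a$ to $(0,6)$, require

$$u_1\in(0,\tfrac12),\quad u_2\in(1,\tfrac32),\quad t_1\in(2,\tfrac52),\quad u_3-t_1\in(\theta,2\theta),\quad t_2\in(4,\tfrac92),\quad t_3\in(\tfrac{11}2,6).$$

The probability $\pi$ of this configuration is a constant multiple of $\theta$. By Lemma 4.2 with $n=6$, with probability tending to one some $D_a$ contains this configuration and no other sample point. Fix such an $a$.

Let $f$ be the piecewise linear hat function of height $1$ and half-width $1/(2m)$ centered at $u_3$. It vanishes at all other sample points, and $\|f\|_0\le C\sqrt m$. Take $y_i=f(x_i)$.

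Let $v$ be the continuous function supported on $[t_1,t_3]$ that satisfies $v''=v$ away from the $t_j$ and $v(u_3)=1$. The jumps of $v'$ are $O(m/\theta)$. So $v$ is a combination of the three functions $K(x,-t_j)=e^{-|x-t_j|}$ with coefficients $O(m/\theta)$. It interpolates the data. The minimum in (1.1) is therefore at most $C\lambda_mm^3/\theta^2=C/(D^2m)$, and every residual of $f_{\mathbf z}$ is $O(1/D)$.

On $I_a\setminus\{t_1,t_2,t_3\}$ we have $f_{\mathbf z}''=f_{\mathbf z}$. Extrapolation from $u_1$ and $u_2$ gives $f_{\mathbf z}(t_1)=O(1/D)$. Fix $D$ so that $|f_{\mathbf z}(t_1)|\le\frac14$ and $f_{\mathbf z}(u_3)\ge\frac34$. Since $u_3-t_1\le2\theta/m$, on $[t_1,t_2]$ we have

$$f_{\mathbf z}(x)=f_{\mathbf z}(t_1)\cosh(x-t_1)+d\sinh(x-t_1)\quad\text{with }d\ge c'm/\theta.$$

This interval has length at least $1/m$, so $\|f_{\mathbf z}\|_0\ge c''\sqrt m/\theta$. By (1.2), $\|I-R_{\lambda_m}\|$ is at least a constant multiple of $1/\theta$. As $\theta\to0$, the theorem follows. $\square$

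## 5. Convergence analysis for exact data

A large operator norm only shows that some target, chosen after seeing the sample, is recovered badly. We now fix the target in advance.

For $r>0$, let $\mathcal P_r$ be the class of problems consisting of an admissible triple and a target $f_\rho=L^rh$ with $\|h\|_\rho\le1$. The data are $y_i=f_\rho(x_i)$. Put $\bar r=\min\{r,1\}$.

**Theorem 5.1.** *Let $r>0$, let $0<\lambda_m\to0$, and put $\Delta_m=\lambda_mm^{2+2\bar r}/\log^2m$.*

(i) *$\sup_{\mathcal P_r}\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho\to0$ if and only if $\Delta_m\to\infty$.*

(ii) *For $r>\frac12$, $\sup_{\mathcal P_r}\mathbb E\|f_{\mathbf z}-f_\rho\|_0\to0$ if and only if $\lambda_mm^{1+2\bar r}/\log m\to\infty$.*

(iii) *If $\liminf\Delta_m=0$, there is a single problem in $\mathcal P_r$, with a symmetric kernel and a continuous target, for which $\|f_{\mathbf z}-f_\rho\|_\rho\to\infty$ in probability along a subsequence.*

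For comparison, let $K$ be positive semi-definite and $r\ge\frac12$. Then $W=A^2$, and (1.2) and (2.3) give $\|f_{\mathbf z}-f_\rho\|_\rho^2\le\sqrt\lambda+\eta$. In that case every sequence $\lambda_m\to0$ gives convergence in $L^2_{\rho_X}$.

Theorem 5.1 will follow from the matching bounds in Theorems 5.3 and 5.4.

### 5.1. Preliminaries

We need a network with small coefficients that is accurate both in $L^2_{\rho_X}$ and at its own centers. Related $L^2$ approximation bounds, with logarithmic factors, appear in [1]. To avoid such factors we add a feedback term to the Maurey–Barron sampling argument [2]. The error at the centers is handled by replacing one sample point, as in [3].

**Lemma 5.2.** *Let $f=L_Kh$ with $\|h\|_\rho\le1$. There are sample dependent coefficients $\alpha$ such that*

$$\mathbb E\big(\|f-f_\alpha\|_\rho^2+|\Phi(f-f_\alpha)|^2\big)\le\frac C{m^2},\qquad\mathbb E\|f-f_\alpha\|_0^2\le\frac Cm,\qquad\mathbb E\,m|\alpha|^2\le C.$$

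**Proof.** Note that $f=\mathbb E[h(x)k_x]$ in $\mathcal H_0$. Starting from $e_0=0$, define

$$c_j=h(x_j)+\langle e_{j-1},k_{x_j}\rangle_0,\qquad e_j=e_{j-1}+f-c_jk_{x_j}.$$

Condition on $x_1,\dots,x_{j-1}$. By (2.1), the increment $f-c_jk_{x_j}$ has mean $-Le_{j-1}$. Its second moment is at most $(1+\|e_{j-1}\|_\rho)^2\le3+\frac32\|e_{j-1}\|_\rho^2$. Thus

$$\mathbb E\|e_j\|_0^2\le\mathbb E\|e_{j-1}\|_0^2-\tfrac12\mathbb E\|e_{j-1}\|_\rho^2+3.$$

Summing, and using $\|e_m\|_\rho\le\|e_m\|_0$, we get

$$\mathbb E\|e_j\|_0^2\le3j,\qquad\sum_{j=0}^m\mathbb E\|e_j\|_\rho^2\le6m,\qquad\sum_{j=1}^m\mathbb Ec_j^2\le14m.$$

Choose a deterministic $n\in[m/2,m]$ with $\mathbb E\|e_n\|_\rho^2\le12$. Put $\alpha_j=c_j/n$ for $j\le n$, and $\alpha_j=0$ otherwise. Then $f-f_\alpha=e_n/n$. This gives every assertion except the bound on $\Phi(f-f_\alpha)$.

For $i>n$, independence gives $\mathbb Ee_n(x_i)^2\le12$. For $i\le n$, rerun the recursion with $x_i$ replaced by an independent copy, and mark the new quantities with primes. We have $\|e_i-e_i'\|_0\le|c_i|+|c_i'|$. Each later step multiplies the difference by the contraction $I-k_{x_j}\otimes k_{x_j}$. Since $e_n'$ is independent of $x_i$,

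$$\mathbb Ee_n(x_i)^2\le2\mathbb E\|e_n'\|_\rho^2+2\mathbb E(|c_i|+|c_i'|)^2\le24+8\mathbb Ec_i^2.$$

Averaging over $i$ gives $\mathbb E|\Phi e_n|^2\le136$. $\square$

### 5.2. Upper bounds

**Theorem 5.3.** *For every problem in $\mathcal P_r$, every $m\ge2$ and every $\lambda>0$,*

$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho\le C\Big(\sqrt\lambda+\frac1m\Big)^{\bar r}\Big(1+\frac{\log m}{m\sqrt\lambda}\Big).$$

*If $r\ge\frac12$, then also*

$$\mathbb E\|f_{\mathbf z}-f_\rho\|_0\le C\Big(\sqrt\lambda+\frac1m\Big)^{\bar r}\Big(\lambda^{-1/4}+\sqrt{\frac{\log m}{m\lambda}}\Big).$$

**Proof.** Since $\|L\|\le1$, we may assume $r\le1$. Put $\mu=\sqrt\lambda+1/m$. Write $f_\rho=f_1+f_2$, where $f_1$ contains the components with $\sigma_\ell\ge\mu$. Then $f_1=L_Kh_1$ with $\|h_1\|_\rho\le\mu^{r-1}$, and $\|f_2\|_\rho\le\mu^r$. If $r\ge\frac12$, then also $\|f_2\|_0\le\mu^{r-1/2}$.

Apply Lemma 5.2, rescaled, to $f_1$. Let $J$ be the value of the objective in (1.1) at the resulting $\alpha$. We obtain

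$$\mathbb EJ+\mathbb E\|f_\rho-f_\alpha\|_\rho^2\le C\mu^{2r},\qquad\mathbb E\|f_\rho-f_\alpha\|_0^2\le C\mu^{2r-1}\ \text{ if }r\ge\tfrac12.\tag{5.1}$$

Let $d=f_{\mathbf z}-f_\alpha=\Psi^*\beta$, where $\beta=\sqrt m(\alpha_{\mathbf z}-\alpha)$. Expanding the objective about its minimizer gives $|\Phi d|^2+\lambda|\beta|^2\le J$. By (2.3),

$$\|d\|_0^2=\langle\beta,\Psi d\rangle\le\sqrt{J/\lambda}\,\big(3J+2\eta\|d\|_0^2\big)^{1/2}\le\frac{\sqrt3J}{\sqrt\lambda}+\frac{\eta J}\lambda+\frac12\|d\|_0^2.$$

Using (2.3) once more, we conclude that

$$\|d\|_0^2\le J\Big(\frac4{\sqrt\lambda}+\frac{2\eta}\lambda\Big),\qquad\|d\|_\rho^2\le2J+\eta\|d\|_0^2\le2J\Big(1+\frac\eta{\sqrt\lambda}\Big)^2.$$

Take square roots and expectations. The Cauchy–Schwarz inequality, Lemma 2.1, (5.1) and $\mu^{-1/2}\le\lambda^{-1/4}$ give both bounds. $\square$

### 5.3. Lower bounds

**Theorem 5.4.** *Fix $r>0$ and $0<\varepsilon\le\frac12$. There is $c=c(r,\varepsilon)>0$ with the following property. For all large $m$ and all $0<\lambda\le m^{-2-\varepsilon}$, some problem in $\mathcal P_r$, with a symmetric kernel on a finite set, satisfies*

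$$\|f_{\mathbf z}-f_\rho\|_\rho\ge\frac{c\log m}{m^{1+\bar r}\sqrt\lambda}\qquad\text{and}\qquad\|f_{\mathbf z}-f_\rho\|_0\ge\frac{c\sqrt{\log m}}{m^{1/2+\bar r}\sqrt\lambda}$$

*with probability $1-o(1)$ as $m\to\infty$, uniformly in $\lambda$.*

In the example, a fixed fraction of the labels can be fitted only through centers that act on them very weakly. These centers receive large coefficients, and their main effect falls on points that the sample has missed.

**Proof.** All asymptotic statements are uniform in $\lambda$, and constants may depend on $r$ and $\varepsilon$. By the scaling in Section 1 and linearity in the data, it is enough to treat $\lambda\le9m^{-2-\varepsilon}$, using a symmetric kernel with $K_0(x,x)\le3$ and a target with $\|L^{-r}f_\rho\|_\rho\le C$.

*Step 1. The kernel.* Put

$$N=\lfloor m^\varepsilon\rfloor,\quad\nu=\sqrt N,\quad p=\frac{\log N}{2m},\quad q=\frac1{4m},\quad\omega=\frac14-Np,\quad\theta^2=\frac{256\lambda}{\nu p},\quad\beta=\frac\theta2\sqrt{Np}.$$

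Then $\beta^2=64\lambda\sqrt N$, so

$$m\beta\to0,\qquad\theta N\le\theta\sqrt{Nm}=\frac{2m\beta}{\sqrt{mp}}\to0.\tag{5.2}$$

The left half of $X$ consists of a point $o$ of mass $\omega$, a set $U=\{u_1,\dots,u_m\}$ of points of mass $q$, and a set $V=\{v_1,\dots,v_N\}$ of points of mass $p$. The right half is a copy with the same masses, marked with primes. Define

$$K(\cdot,o')=\mathbf 1_o,\qquad K(\cdot,u_j')=\mathbf 1_o+\mathbf 1_{u_j},\qquad K(\cdot,v_a')=\theta\mathbf 1_U+\mathbf 1_{v_a}.$$

Extend $K$ by symmetry, and let it vanish when both arguments lie in the same half.

The operator $L_K$ maps a mean zero function on $U'$ to $q$ times its copy on $U$. It maps a mean zero function on $V'$ to $p$ times its copy on $V$. These parts and their adjoints contribute at most $1$ to $K_0(x,x)$. The remaining part maps the normalized indicators of $o',U',V'$ to those of $o,U,V$ by the matrix

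$$\Gamma=\begin{pmatrix}\omega&\sqrt\omega/2&0\\0&q&\beta\\0&0&p\end{pmatrix}.$$

A diagonal entry of $(\Gamma\Gamma^\top)^{1/2}$ or $(\Gamma^\top\Gamma)^{1/2}$ is at most the norm of the corresponding row or column of $\Gamma$. Dividing by the masses of the six sets, we see that this part contributes to $K_0(x,x)$ at most

$$\frac{\sqrt{\omega^2+\omega/4}}\omega,\quad4\sqrt{q^2+\beta^2},\quad\frac1N,\quad1,\quad4\sqrt{\frac\omega4+q^2},\quad\frac{\sqrt{\beta^2+p^2}}{Np}$$

on $o,U,V,o',U',V'$, respectively. Each of these is at most $2$ for large $m$. Thus $K_0(x,x)=K_1(x,x)\le3$. Also, $L_K$ is invertible.

*Step 2. The target.* We construct $f_\rho=\gamma_0\mathbf 1_o+\gamma_1\mathbf 1_U+\gamma_2\mathbf 1_V$ with

$$\|L^{-r}f_\rho\|_\rho+\|f_\rho\|_\infty\le C,\qquad\gamma_1\asymp m^{-\bar r},\qquad|\gamma_0|\le Cm\gamma_1,\qquad\gamma_2=o(\gamma_1).\tag{5.3}$$

For $r\le1$ take $f_\rho=m^{-r}\mathbf 1_U$. Since $\mathbf 1_U=mL_K(4\mathbf 1_{U'}-\omega^{-1}\mathbf 1_{o'})$, we have $\|L^{-1}\mathbf 1_U\|_\rho\le Cm$. Hölder's inequality gives $\|L^{-r}\mathbf 1_U\|_\rho\le Cm^r$, which proves (5.3).

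For $r>1$, let $\sigma$ be the largest singular value of $\Gamma$, with left and right unit singular vectors $\xi$ and $\zeta$. The first row of $\Gamma$ tends to $(\frac14,\frac14,0)$ and the other rows tend to zero. So $\sigma\to\sqrt2/4$ and, after a choice of sign, $\zeta\to(1,1,0)/\sqrt2$. The singular vector equations and (5.2) give

$$\xi_2=\frac{q\zeta_2+\beta\zeta_3}\sigma\sim2q,\qquad\zeta_3=\frac{\beta\xi_2+p\xi_3}\sigma=O(p),\qquad\xi_3=\frac{p\zeta_3}\sigma=O(p^2).$$

Take $\gamma_0=\xi_1/\sqrt\omega$, $\gamma_1=2\xi_2$ and $\gamma_2=\xi_3/\sqrt{Np}$. Then $\|f_\rho\|_\rho=1$, $Lf_\rho=\sigma f_\rho$, $\gamma_1\sim1/m$ and $\gamma_2=O(p^{3/2})$. Again (5.3) holds.

*Step 3. The sample.* For later use we allow any sample size $m'$ with $|m'-m|\le m^{2/3}$, keeping the factors $1/m$ and $\lambda m$ in (1.1). Let $F$ be the set of indices $a$ for which $v_a$ is not sampled. With probability $1-o(1)$ the following hold.

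(a) At least $m/8$ sample points equal $o'$.

(b) At least $m/8$ sample points lie in $\{u_j:u_j'\text{ is not sampled}\}$.

(c) $|F|\le2\nu$, and at least $\nu mp/4$ sample points lie in $\{v_a':a\in F\}$.

Property (a) follows from Chebyshev's inequality.

For (b), condition on the sample points that fall in $U'$. With probability $1-o(1)$ there are at most $m/3$ of them, and then the set in (b) has mass at least $1/6$. Each of the other points, of which there are at least $(\frac23-o(1))m$, falls in it independently with probability at least $2/9$. Since $\frac4{27}>\frac18$, (b) follows.

For (c), note that $\mathbb E|F|=N(1-p)^{m'}\sim\nu$. The events $\{a\in F\}$ are pairwise negatively correlated, so $\nu/2\le|F|\le2\nu$ with probability $1-o(1)$. Condition on the sample points in $V$, whose number is $o(m)$ with probability $1-o(1)$. The count in (c) is then binomial with mean at least $(\frac12-o(1))\nu mp$, which tends to infinity. This proves (c).

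*Step 4. The minimizer.* Assume (a)–(c). Spread the total coefficient $\gamma_0$ evenly over the sample points in (a), and the total coefficient $\gamma_1/\theta$ evenly over those in (c). This network fits every label, except for an error $\gamma_2$ at the sampled points of $V$. By (5.3) and $\lambda m^2\to0$, its objective is at most

$$2\gamma_2^2+8\lambda\gamma_0^2+\frac{4\lambda\gamma_1^2}{\theta^2\nu p}=\Big(\frac1{64}+o(1)\Big)\gamma_1^2\le\frac{\gamma_1^2}{32}.\tag{5.4}$$

The objective of the minimizer obeys the same bound.

Let $w_a$ be the sum of the coefficients of $f_{\mathbf z}$ at the center $v_a'$. Then $f_{\mathbf z}(v_a)=w_a$. At the sample points in (b), $f_{\mathbf z}$ equals $\theta\sum_aw_a$. Hence (5.4) forces

$$\Big|\theta\sum_aw_a-\gamma_1\Big|\le\frac{\gamma_1}2.$$

Let $d_a=w_a-\gamma_2$ be the error at $v_a$. For $a\notin F$ the point $v_a$ is sampled, so (5.4) gives $\sum_{a\notin F}d_a^2\le m\gamma_1^2$. By (5.2), both $\theta\sum_{a\notin F}|d_a|$ and $\theta N|\gamma_2|$ are $o(\gamma_1)$. Therefore

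$$\theta\sum_{a\in F}d_a\ge\frac{\gamma_1}4,\qquad\Big|\theta\sum_{a=1}^Nd_a\Big|\le2\gamma_1.$$

Put $\bar d=N^{-1}\sum_ad_a$. Since $|F|\le2\nu$, for large $m$ we have

$$\sum_a(d_a-\bar d)^2\ge\frac{\gamma_1^2}{\theta^2}\Big(\frac1{32\nu}-\frac4N\Big)\ge\frac{\gamma_1^2}{64\theta^2\nu}=\frac{p\gamma_1^2}{2^{14}\lambda}.$$

The function $\sum_a(d_a-\bar d)\mathbf 1_{v_a}$ is the orthogonal projection of $f_{\mathbf z}-f_\rho$ onto the mean zero functions on $V$, where $L=pI$. It follows that

$$\|f_{\mathbf z}-f_\rho\|_\rho\ge\frac{p\gamma_1}{128\sqrt\lambda},\qquad\|f_{\mathbf z}-f_\rho\|_0\ge\frac{\sqrt p\,\gamma_1}{128\sqrt\lambda}.$$

Since $p\sim\varepsilon\log m/(2m)$ and $\gamma_1\asymp m^{-\bar r}$, the proof is complete. $\square$

**Proof of Theorem 5.1.** (i) If $\lambda_m\le m^{-2}$, the first bound of Theorem 5.3 is $O(\Delta_m^{-1/2})$. If $\lambda_m>m^{-2}$, it is $O(\lambda_m^{\bar r/2}+m^{-\bar r}\log m)$. This proves sufficiency. If $\Delta_m$ is bounded along a subsequence, Theorem 5.4 applies there with $\varepsilon=\bar r/2$, and the worst case error stays away from zero.

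(ii) In the same two ranges, the second bound of Theorem 5.3 is, respectively,

$$O\big((\lambda_mm^{1+2\bar r}/\log m)^{-1/2}\big)\quad\text{and}\quad O\big(\lambda_m^{\bar r/2-1/4}+m^{1/2-\bar r}\sqrt{\log m}\big).$$

This proves sufficiency. Necessity follows from Theorem 5.4 with $\varepsilon=\bar r-\frac12$.

(iii) We combine examples $(X_k,K^{(k)},f^{(k)})$, $k\ge1$, from Steps 1 and 2, with $\varepsilon=\bar r/2$. Rescale the measure on $X_k$ to total mass $2^{-k}$. On $X_k$ use the kernel $2^{-k}K^{(k)}/3$ and the target $c\,4^{-kr}f^{(k)}$. Let $X$ be the one-point compactification of the disjoint union, and extend the kernel and the target by zero.

Both are continuous, and the triple is admissible. On $X_k$ the integral operator is $4^{-k}/3$ times the original one. By (5.3), the problem belongs to $\mathcal P_r$ if $c=c(r)$ is small.

For an integer $n_k$ still to be chosen, build the $k$th example with the parameters

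$$m=\lfloor2^{-k}n_k\rfloor,\qquad\lambda=9\cdot4^k\lambda_{n_k}n_k^2/m^2.$$

At sample size $n_k$, problem (1.1) separates over the sets $X_j$. After rescaling the coefficients and the target, its part on $X_k$ is the problem of Steps 3 and 4. Here $m'$ is the number of sample points in $X_k$, and $|m'-m|\le m^{2/3}$ with probability tending to one.

Fix $k$, and let $n_k$ grow along a sequence on which $\Delta_{n_k}\to0$. Eventually $\lambda\le m^{-2-\varepsilon}$. Then, with probability tending to one, the $L^2_{\rho_X}$ error on $X_k$ is at least $c_k\Delta_{n_k}^{-1/2}$, where $c_k>0$ does not depend on $n_k$. Choose $n_k>n_{k-1}$ so that the error exceeds $k$ with probability at least $1-1/k$. $\square$

## 6. Discussions

Under the boundedness assumption of [11], the non-positivity of $TST_*S$ has two effects, which begin at different scales. The first concerns stability. The usual inverse bound holds with high probability, up to a constant, when $\lambda$ is at least of order $(\log m/m)^2$. Below that scale it fails in the worst case. The second concerns consistency. For exact data and targets in $\mathcal P_r$, convergence in $L^2_{\rho_X}$ survives the loss of stability and ends at the smaller scale $m^{-2-2\bar r}\log^2m$. The logarithms in both thresholds are necessary.

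These results are compatible with the optimal rates of [5,6], which use a tuned parameter. They show that indefinite kernels can be much less tolerant of a small parameter than definite ones. In particular, the absence of noise does not justify letting $\lambda$ tend to zero arbitrarily fast.

The estimates are worst case statements. The extremal kernels for random samples live on finite or countable spaces, and the example of Theorem 4.5 is only shown to be unstable at a smaller scale. The threshold of a given kernel may depend on its spectrum and its geometry. Finally, Corollary 4.3 is sharp for every $\lambda$, whereas we have matched the bounds of Theorem 5.3 only for $\lambda\le m^{-2-\varepsilon}$. The exact logarithmic factor for a fixed target when $\lambda=m^{-2+o(1)}$ remains open.
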